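# A Short Counting Proof of the Runtime Bounds for Quasi-Random Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a local optimizer on $[0,1]^D$, with $D$ fixed, which returns an optimum whenever it starts within distance $\epsilon\le 1$ of it with a small enough step-size. Schoenauer, Teytaud and Teytaud showed that Halton restarts with such step-sizes find all optima in $O(1/\epsilon^D)$ runs. They also showed that this order is optimal in the worst case, and that uniform random restarts can lose a logarithmic factor. Their argument relies on dispersion estimates, which are quoted or stated without proof. This paper gives a short self-contained proof by counting the occupied boxes of a grid. One divisibility argument handles Halton points, and one expectation identity handles random points. The dispersion estimates for Halton and random points follow as a corollary.

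## 1 Introduction

In Multi-Modal Optimization (MMO), one asks for every optimum of a fitness function. A common approach is to run a local optimizer repeatedly, changing the starting point and possibly a parameter such as the population size [2]. Schoenauer, Teytaud and Teytaud [13] analyzed restarts with quasi-random starting points and small step-sizes. Their main result [13, Corollary 1] assumes that each optimum attracts all runs started within distance $\epsilon$ of it with a small step-size. It makes three claims: $C/\epsilon^D$ Halton restarts suffice, random restarts offer no such guarantee, and the order $1/\epsilon^D$ cannot be lowered in general.

Their proof goes through the dispersion of the starting points. For Halton sequences, the optimal order of dispersion was obtained by Mitchell [10]; see also Niederreiter [11, Theorem 6.12] and the recent account in [5]. The standard argument rests on the fact that Halton points fill certain grids evenly, which goes back to Halton [6] and is usually derived from the Chinese remainder theorem [12]. For random points, [13, Theorem 2] announces a reduction to the coupon collector theorem and omits the proof. Such a reduction is carried out in [8] for a different notion of dispersion. Dispersion has also been used to compare random and quasi-random hyperparameter search [3].

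This paper proves the three claims directly, from the time needed to put a point in each box of a grid. No outside result on dispersion, discrepancy or coupon collecting is used. The ideas are classical. The argument for Halton points is the injectivity step in the usual proof of the Chinese remainder theorem. The score used for random points is the harmonic potential of drift analysis [1, 7, 9]. The hard instance is a variant of the one in [13, Eq. 4]. The contribution is a shorter derivation, together with explicit constants and a bound on the success probability of random restarts. One side statement, footnote 4 of [13], is false as printed; we prove its corrected form.

Section 2 fixes the notations. Section 3 contains the proofs, and the main result is Theorem 2. Section 4 compares the two kinds of restarts, treats the footnote, and compares our proof with the earlier one.

## 2 Mathematical Background

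**Notations:** We write $H_M=1+\frac12+\dots+\frac1M$, so that $\log M\le H_M\le 1+\log M$. The set of cluster points of a sequence $S$ is $Acc\ S$. The cube $[0,1]^D$ carries the maximum norm; Remark 2 covers all other norms. The dispersion of a sequence $X=(x_i)_{i\ge1}$ in the cube is $Disp(X,n)=\sup_{x\in[0,1]^D}\min_{i\le n}\|x-x_i\|$.

**Quasi-random (QR) points.** Fix distinct primes $p_1,\dots,p_D$. For each $j$, fix a permutation $\pi_j$ of $\{0,\dots,p_j-1\}$ with $\pi_j(0)=0$. If $n=\sum_{r\ge1}d_r\,p_j^{r-1}$ in base $p_j$, then the $j^{th}$ coordinate of the $n^{th}$ *Halton point* $h_n$ is the terminating expansion
$$h_{n,j}=\sum_{r\ge1}\pi_j(d_r)\,p_j^{-r}.$$
Our results hold for every choice of the $\pi_j$, so they cover plain and randomly scrambled Halton sequences alike.

**Grids.** Given positive integers $q_1,\dots,q_D$, cut the $j^{th}$ axis into the intervals $[a/q_j,(a+1)/q_j[$, closing the last one at $1$. This partitions the cube into $M=q_1\cdots q_D$ *boxes* of volume $1/M$. The *filling time* $\tau$ of a sequence $x_1,x_2,\dots$ is the least $n$ such that each box contains one of $x_1,\dots,x_n$. Clearly $\tau\ge M$.

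## 3 Theoretical Analysis of the Restart Strategy

We use the model of [13]. The domain $\mathcal D$ lies in a normed space, and each $f$ in a family $\mathcal F$ of fitness functions has a set $X^*(f)\subset\mathcal D$ of optima. A run of the optimizer from $x\in\mathcal D$ with step-size $\sigma>0$ returns $ES(x,\sigma,f)\in\mathcal D$. The restart algorithm $RS(S)$ makes one run for each term of a sequence $S=(x_i,\sigma_i)_{i\ge1}$. The number of restarts it needs on $f$ is
$$N(f)=\inf\big\{n;\ X^*(f)\subset\{ES(x_i,\sigma_i,f);\ 1\le i\le n\}\big\}.$$

**Definitions:**

(i) $ES$ has the **convergence property** if every run on every $f\in\mathcal F$ returns a point of $X^*(f)$.

(ii) $ES$ has the **locality property** if, for each $f\in\mathcal F$ and $x^*\in X^*(f)$, there are $\epsilon,\sigma_0>0$ such that
$$\|x-x^*\|<\epsilon\ \text{ and }\ 0<\sigma<\sigma_0\ \Longrightarrow\ ES(x,\sigma,f)=x^*.\tag{1}$$

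(iii) $ES$ has the **strong locality property** with values $(\epsilon,\sigma_0)$ if Eq. 1 holds with these same values for all $f\in\mathcal F$ and $x^*\in X^*(f)$.

(iv) $RS(S)$ is **consistent** if, for each $f\in\mathcal F$, its set of outputs is $X^*(f)$.

The qualitative result [13, Theorem 1] is recalled first, with essentially its original proof. The runtime bounds do not depend on it.

**Theorem 1 (Consistency).** *Let $ES$ have the convergence and locality properties on $\mathcal F$. If $X^*(f)\times\{0\}\subset Acc\ S$ for all $f\in\mathcal F$, and in particular if $\mathcal D\times\{0\}\subset Acc\ S$, then $RS(S)$ is consistent.*

**Proof:** Every output is an optimum. Every optimum $x^*$ is an output, since $S$ enters the neighborhood $\{\|x-x^*\|<\epsilon,\ \sigma<\sigma_0\}$ of $(x^*,0)$. □

The runtime bounds all come from the following count.

**Proposition 1 (Filling a grid).** *Consider a grid with $M=q_1\cdots q_D$ boxes.*

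1. *If each $q_j$ is a power of $p_j$, then any $M$ consecutive Halton points occupy all the boxes.*
2. *For any grid, independent uniform points satisfy $\mathbb E\,\tau=MH_M$ and $\mathbb P(\tau\le n)\le n/(MH_M)$ for all $n$.*

**Proof:** (1) Let $q_j=p_j^k$. The interval containing $h_{n,j}$ determines its first $k$ digits $\pi_j(d_1),\dots,\pi_j(d_k)$, and hence determines $n$ modulo $q_j$. So if $h_n$ and $h_{n'}$ share a box, every $q_j$ divides $n-n'$. The $q_j$ are pairwise coprime, so $M$ divides $n-n'$. Thus $M$ consecutive points lie in $M$ different boxes.

(2) When $u$ boxes are still empty, let the next point score $1/u$ if it lands in one of them, and $0$ otherwise. Given the earlier points, its expected score is $\frac uM\cdot\frac1u=\frac1M$ if $u\ge1$, and $0$ if $u=0$. The total score $s_n$ of the first $n$ points therefore satisfies
$$M\,\mathbb E\,s_n=\sum_{i=1}^n\mathbb P(\tau\ge i)=\mathbb E\min(\tau,n).\tag{2}$$
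The nonzero scores are $\frac1M,\frac1{M-1},\dots,1$ in this order, so $0\le s_n\le H_M$, with $s_n=H_M$ when $\tau\le n$. Eq. 2 then gives $MH_M\,\mathbb P(\tau\le n)\le n$. It also gives $\mathbb E\min(\tau,n)\le MH_M$, so $\tau$ is almost surely finite. Letting $n\to\infty$ in Eq. 2 yields $\mathbb E\,\tau=MH_M$ by monotone convergence. □

**Theorem 2 (Number of restarts).** *Let $\mathcal D=[0,1]^D$ and $C=p_1\cdots p_D$.*

1. *Let $ES$ have the strong locality property on $\mathcal F$ with values $(\epsilon,\sigma_0)$, where $\epsilon\le1$. Let $x_i=h_i$ for all $i$, and let $\sigma_i<\sigma_0$ for all $i>n_0$, where $n_0\ge 0$ is an integer. Then*
$$(\forall f\in\mathcal F)\qquad N(f)\le n_0+C/\epsilon^D.$$
2. *Let $0<\epsilon\le1/2$. There are a function $f$ with $m\ge(4\epsilon)^{-D}$ optima and an optimizer with the convergence and strong locality properties on $\{f\}$, for this $\epsilon$ and any $\sigma_0$, such that the following holds for all step-sizes. Every sequence of starting points has $N(f)\ge m$. Independent uniform starting points have*
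$$\mathbb E\,N(f)=mH_m\qquad\text{and}\qquad\mathbb P(N(f)\le n)\le\frac n{mH_m}\quad\text{for all }n.$$

**Proof:** (1) Let $q_j$ be the least power of $p_j$ exceeding $1/\epsilon$. Then $q_j\le p_j/\epsilon$, so this *fine grid* has $M\le C/\epsilon^D$ boxes, all with sides shorter than $\epsilon$. By Proposition 1, each optimum shares its box with some $h_i$, where $n_0<i\le n_0+M$. By Eq. 1, run $i$ returns that optimum.

(2) Take the *coarse grid* with all $q_j$ equal to $q=\lfloor1/(2\epsilon)\rfloor\ge1/(4\epsilon)$, and put $m=q^D$. Let $f(x)$ be the squared Euclidean distance from $x$ to the nearest box center, so that the optima (minima) of $f$ are the $m$ centers. Let $ES$ return the center of the box in which it starts. The convergence property is clear. Eq. 1 holds because each box contains the open ball of radius $\epsilon\le1/(2q)$ around its center. Now $N(f)$ is exactly the filling time of this grid. It is at least $m$, and Proposition 1 gives the rest. □

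Theorem 2 contains the three claims of [13, Corollary 1].

- **Halton restarts.** Take $n_0=0$. The constant $C$ depends only on the primes, so it serves all families $\mathcal F^{(k)}$ with values $(\epsilon^{(k)},\sigma_0^{(k)})$ at once. A radius above $1$ is simply lowered to $1$.
- **Random restarts.** In part 2, $H_m\ge D\log\frac1{4\epsilon}$, so the expected number of restarts is $\Omega(\epsilon^{-D}\log(1/\epsilon))$. Moreover, for any constant $K>0$ and $\epsilon<1/4$,
$$\mathbb P\big(N(f)\le K/\epsilon^D\big)\le\frac{4^DK}{D\log\frac1{4\epsilon}},$$
which tends to $0$ with $\epsilon$.
- **Optimality.** Part 2 requires at least $(4\epsilon)^{-D}$ restarts from any sequence, which excludes a general bound $o(1/\epsilon^D)$.

**Remark 1** The offset $n_0$ covers decreasing step-sizes. If $\sigma_i\to0$, a suitable $n_0$ exists for every $\sigma_0$, so the algorithm need not know $\sigma_0$ or $\epsilon$. Such Halton restarts also satisfy $\mathcal D\times\{0\}\subset Acc\ S$, since they visit every box of arbitrarily fine grids infinitely often.

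**Remark 2** Any other norm satisfies $\alpha\|\cdot\|_\infty\le\|\cdot\|\le\beta\|\cdot\|_\infty$ for some $\alpha>0$ and $\beta\ge1$. Apply part 1 with radius $\epsilon/\beta$, and part 2 with radius $\epsilon/\alpha$ when $\epsilon\le\alpha/2$. Only the constants change.

The dispersion estimates which [13] uses as inputs, including its Theorem 2, now follow from the same two grids.

**Corollary 1 (Dispersion).** *For $0<\epsilon\le1/2$, let $n_\epsilon=\inf\{n;\ Disp(X,n)<\epsilon\}$. Every sequence in $[0,1]^D$ has $n_\epsilon\ge(4\epsilon)^{-D}$, and Halton sequences have $n_\epsilon\le C/\epsilon^D$. Independent uniform points have $\mathbb E\,n_\epsilon=\Theta(\epsilon^{-D}\log(1/\epsilon))$ as $\epsilon\to0$, for fixed $D$.*

**Proof:** Filling the fine grid brings the dispersion below $\epsilon$. Dispersion below $\epsilon$ puts a point within distance less than $\epsilon$ of each coarse center, and so fills the coarse grid. Hence $\tau_{\rm coarse}\le n_\epsilon\le\tau_{\rm fine}$. The first two bounds follow from $\tau_{\rm coarse}\ge m$ and Proposition 1(1). For random points, Proposition 1(2) gives $mH_m\le\mathbb E\,n_\epsilon\le MH_M$, where $(4\epsilon)^{-D}\le m$ and $M\le C/\epsilon^D$. The same comparison applies to the logarithms in $H_m$ and $H_M$. □

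## 4 Comparative results

### 4.1 The gain of quasi-random restarts can be computed exactly

Build the instance of Theorem 2(2) on a grid in which each $q_j$ is a power of $p_j$. By Proposition 1, Halton restarts then need exactly $M$ runs, one per optimum. Random restarts need $MH_M$ runs on average, so the ratio is exactly $H_M$. For example, with primes $2$ and $3$ and an $8\times9$ grid, the two costs are $72$ and about $350$.

### 4.2 Other sequences of starting points

Assume strong locality, $\sigma_i<\sigma_0$ for all $i$, and $Disp(X,n)<\epsilon$. Each optimum is then at distance less than $\epsilon$ from one of $x_1,\dots,x_n$, so Eq. 1 gives $N(f)\le n_\epsilon$. This is [13, Proposition 1], with the strict inequalities that Eq. 1 requires. Hence any sequence with $n_\epsilon=O(1/\epsilon^D)$, which is condition (C2) of [13], needs only $O(1/\epsilon^D)$ restarts.

Footnote 4 of [13] asserts this under condition (C1) instead, namely $n_\epsilon=O(\epsilon^{-D}\log(1/\epsilon))$. This is presumably a misprint, because that condition is too weak. List the Halton points in order, repeating $h_n$ exactly $\lceil\log_2(n+1)\rceil$ times. The fine grid is filled within $M\lceil\log_2(M+1)\rceil$ terms, so (C1) holds. But the instance of Theorem 2(2) needs $m$ distinct starting points. It therefore takes at least
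$$\sum_{n=1}^{m-1}\log_2(n+1)=\log_2 m!=\Omega(\epsilon^{-D}\log(1/\epsilon))$$
restarts.

### 4.3 Comparison with the earlier proof

Table 1 compares our argument with that of [13], completed by the standard proofs of the results it quotes.

| Claim | Earlier route | This paper |
|---|---|---|
| Halton upper bound | Chinese remainder theorem, then a dispersion bound [10, 11], then a transfer to restarts [13] | No box is repeated within $M$ steps |
| Mean cost of random restarts | Coupon collector theorem via geometric waiting times [4], then dispersion of random points, then a grid instance [13] | Eq. 2 on the grid instance |
| Success probability of random restarts | Not quantified in [13]; obtainable from a variance bound and Chebyshev's inequality, as in [8, Lemma 2.3] | Eq. 2 again |
| No $o(1/\epsilon^D)$ bound | Counting the optima of a grid instance [13] | Unchanged |

**Table 1.** Steps needed for each claim.

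Removing dispersion also closes a logical step. In general, dispersion bounds the number of restarts only from above, so a lower bound on dispersion does not by itself show that random restarts are slow. In our instance, the number of restarts equals the filling time.

## 5 Conclusion

Under strong locality, the runtime bounds of [13] reduce to filling a grid. On a grid adapted to their bases, Halton points visit the boxes without repetition, while random points need $H_M$ times as many steps on average. Proposition 1 proves both facts from the definitions.

The analysis keeps the limitations of the original model. Locality is an assumption on the optimizer, and we do not verify it for any particular evolution strategy. The lower bounds are worst-case statements about an idealized optimizer. We count restarts rather than fitness evaluations, and the constant $C$ grows quickly with $D$. Finally, the probability bound drawn from Eq. 2 suffices here but is much weaker than the sharp coupon collector tail bounds [4].
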